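# State Observation of the Fourth Order Flux-Decay Model from Phasor Measurements: A Short Proof via the Accumulated Output Error

Claude

*Autonomous unpublished manuscript*

**Abstract**—Phasor Measurement Units (PMUs) allow the state of a synchronous generator to be observed from its terminal. For the fourth order flux-decay model, Bobtsov *et al.* proposed an observer of the rotor angle and the internal voltages. They stated that it converges globally, with bounded signals, if a certain determinant $\Delta$ is not square integrable. In this paper we give a short proof of this conclusion for a simpler observer under their hypotheses: known electrical parameters, exact measurements, bounded trajectories, nonvanishing voltages and $\Delta\notin\mathcal L_2$. The accumulated squared output error is a quartic polynomial in the state, generated by one stable linear filter. Once $\Delta$ has been nonzero at a single instant, the true state is its only zero. A scalar minimization then returns the voltages, and the angle modulo $2\pi$, exactly. Some change to the original statement is unavoidable, since a counterexample shows that the original observer can diverge. We also prove the statement for that observer when its fundamental matrix is bounded and the angle lies in the range of the arcsine.

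*Index Terms*—Dynamic state estimation, phasor measurements, synchronous generator, nonlinear observers.

## I. Introduction

Power systems are monitored more and more through dynamic models of their generators, driven by PMU data [1]. Most designs are variants of the Kalman filter, *e.g.*, [2], and come without a global convergence guarantee. Such a guarantee was obtained in [3] for the *third order* flux-decay model, where part of the state is an algebraic function of the measurements.

The *fourth order* model was treated by Bobtsov, Ortega, Nikolaev, Schiffer and Lorenz-Meyer [4]. They combine a generalized parameter estimation-based observer (GPEBO) [5] with dynamic regressor extension and mixing (DREM) [6]. Their main result, [4, Proposition 2], asserts that the errors in the rotor angle and the internal voltages tend to zero, with all signals bounded, if the DREM determinant satisfies $\Delta\notin\mathcal L_2$. The proof goes through a parameterization of the state, an overparameterized regression, its extension and mixing, a gradient estimator and a trigonometric inversion. It also needs a fundamental matrix $\Phi$ to be bounded. This is assumed in [5] but not in [4], and Subsection V-B shows that the statement is false without it.

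Later designs for this model [7] use the inertia and damping constants, which [4] does not assume known. The work closest to ours is that of Yi, Ortega, Zarina, Bobtsov and Pyrkin [8, Propositions 2 and 4], on general state-affine systems with polynomial outputs. Assuming that the system lifted to monomials of the state is observable, they obtain exact reconstruction with bounded signals, even for unstable dynamics. Their proof uses a Riccati equation, differential inequalities for its eigenvalues, a Gramian bound and a pseudoinverse.

In this paper we replace both chains of arguments by *one scalar identity*, equation (10) below. Under the hypotheses of [4], collected in Assumption 1, it shows that a different observer has bounded signals and is exact, with the angle taken modulo $2\pi$, from any instant at which $\Delta\neq0$ (Proposition 1). Nothing is assumed about $\Phi$. To cover the original observer as well, we prove its convergence with the missing conditions added (Proposition 2).

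The ingredients have a history. The reparameterization of Section III is that of [4], written with phasors. Minimizing an accumulated error is Mortensen's idea [9], used here without process noise. Explicit solutions of an observer partial differential equation, and inversion by a scalar minimization, appear for permanent magnet motors in [10], [11]. Bounding a filter by fast forgetting is standard for Kalman-like observers [12, Chapter 3]. Our contribution is the short proof that results from combining them, together with the counterexample.

As in [4, Proposition 2], we consider one generator, treat its terminal voltage as a measured signal, and do not estimate the shaft speed.

## II. Mathematical Model and Problem Formulation

The generator is described by

$$
\begin{aligned}
\dot x_1&=x_2,\\
\dot x_2&=-a_0x_2+b_0(u_1-y_5),\\
\dot x_3&=-a_2x_3+b_2y_2\sin(x_1-y_1),\\
\dot x_4&=-a_1x_4+b_1y_2\cos(x_1-y_1)+c_1u_2,
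\end{aligned}\tag{1}
$$

where $x_1$ is the rotor angle, $x_2$ the shaft speed, $x_3,x_4$ the internal voltages, $u_1$ the mechanical power and $u_2$ the field voltage. All parameters are positive. The PMU provides the phase $y_1$ and magnitude $y_2$ of the terminal voltage, and the active and reactive powers

$$
\begin{aligned}
y_5&=\frac{y_2}{x_q'}\,[x_4\sin(x_1-y_1)-x_3\cos(x_1-y_1)],\\
y_6&=\frac{y_2}{x_q'}\,[x_4\cos(x_1-y_1)+x_3\sin(x_1-y_1)-y_2],
\end{aligned}\tag{2}
$$

with $x_q'$ the transient reactance. The current measurements $y_3,y_4$ will not be needed.

**Assumption 1.** The input $u$ is measured, the parameters $a_1,a_2,b_1,b_2,c_1,x_q'$ are known, and $u$ and $x$ are bounded. The signals $u,y$ are piecewise continuous, $y_2>0$, and $x_3^2+x_4^2$ is bounded away from zero.

**Problem Formulation:** For the system (1), (2) under Assumption 1, find a finite-dimensional observer, driven by $u$ and $y$, whose state and estimates are bounded. If $\Delta\notin\mathcal L_2$, with $\Delta$ defined in (7), the errors $\tilde x_k:=\hat x_k-x_k$, $k=1,3,4$, should tend to zero.

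**Remark 1.** Assumption 1 consists of [4, Assumption 1] and the conditions under which the observer of [4] is defined there. The lower bound on $x_3^2+x_4^2$ is taken for granted in the proof of [4, Lemma 2]. Adding $2\pi$ to $x_1$ changes neither $u$ nor $y$, so any observer can recover the angle only modulo $2\pi$.

## III. Reparameterization of the Electrical Dynamics

We identify $z=\operatorname{col}(z_1,z_2)\in\mathbb R^2$ with $z_1+jz_2\in\mathbb C$ and put $w:=x_3+jx_4$. Define the measured signals

$$
E:=e^{jy_1}\Big[jy_2+\frac{x_q'}{y_2}(jy_6-y_5)\Big],\qquad \rho:=\frac{jy_2e^{jy_1}}{E},\tag{3}
$$

and the vector field, affine in $z$,

$$
f(t,z):=\begin{bmatrix}-a_2z_1+b_2\operatorname{Re}(\rho z)\\ -a_1z_2+b_1\operatorname{Im}(\rho z)+c_1u_2\end{bmatrix}=:A(t)z+\begin{bmatrix}0\\ c_1u_2\end{bmatrix}.\tag{4}
$$

**Lemma 1.** Under Assumption 1,

$$
E=e^{jx_1}w,\qquad \dot w=f(t,w).
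$$

*Proof.* By (2), the bracket in (3) equals $e^{j(x_1-y_1)}w$. This gives the first identity, and hence $E\neq0$ and

$$
\rho w=jy_2e^{-j(x_1-y_1)}=y_2\sin(x_1-y_1)+jy_2\cos(x_1-y_1).
$$

Comparing (4) with (1) gives the second. ∎

**Remark 2.** In the notation of [4], $E=Y_2+jY_3$, $|E|^2=Y_1$ and $\rho=(x_q'y_6+y_2^2-jx_q'y_5)/Y_1$. Thus $A(t)$ is the matrix used there.

## IV. Proposed State Observer

By Lemma 1, $w$ is a solution of the known equation $\dot z=f(t,z)$, and its modulus $|w|=|E|$ is measured. We first show that the excitation condition leaves only one such solution. We then build a filter that finds it.

### A. The excitation condition

The signals of this subsection serve only to define $\Delta$, and our observer does not compute them. Following [4], let

$$
\dot\xi=f(t,\xi),\qquad \dot\Phi=A(t)\Phi,\quad \Phi(0)=I_2,\tag{5}
$$

with $\xi(0)$ arbitrary. The solutions of $\dot z=f(t,z)$ are the functions $\xi+\Phi\vartheta$ with constant $\vartheta\in\mathbb R^2$. In particular, $w=\xi+\Phi\theta$ for $\theta:=w(0)-\xi(0)$. Define $\psi(t)\in\mathbb R^5$ by the polynomial identity

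$$
|\xi+\Phi\vartheta|^2=|\xi|^2+\psi^\top\Theta(\vartheta),\qquad \Theta(\vartheta):=\operatorname{col}(\vartheta_1,\vartheta_2,\vartheta_1\vartheta_2,\vartheta_1^2,\vartheta_2^2).\tag{6}
$$

For distinct $d_2,\dots,d_5>0$, and with the filters starting from rest, set

$$
\mathcal H(s):=\operatorname{col}\Big(1,\frac{d_2}{s+d_2},\dots,\frac{d_5}{s+d_5}\Big),\qquad \Psi:=\mathcal H[\psi^\top],\qquad \Delta:=\det\Psi.\tag{7}
$$

**Lemma 2.** Under Assumption 1, if $\Delta(t_0)\ne0$, then $w$ is the only solution of $\dot z=f(t,z)$ with $|z|=|w|$ on $[0,t_0]$.

*Proof.* If $z=\xi+\Phi\vartheta$ is such a solution, (6) gives $\psi^\top[\Theta(\vartheta)-\Theta(\theta)]=0$ on $[0,t_0]$. Since $\mathcal H$ is linear and causal, $\Psi(t_0)[\Theta(\vartheta)-\Theta(\theta)]=0$. As $\Psi(t_0)$ is invertible, $\vartheta=\theta$. ∎

### B. A filter for the accumulated output error

Let $\mathcal P$ be the 15-dimensional space of real polynomials in $(z_1,z_2)$ of degree at most four. We write $\|\cdot\|$ for the Euclidean norm of the coefficients and for the induced operator norm. Because $f$ is affine in $z$, differentiation along $f$ does not raise the degree. Hence

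$$
L(t):\ p\mapsto\nabla p\cdot f(t,\cdot)
$$

is a linear operator on $\mathcal P$, that is, a known $15\times15$ matrix. Put

$$
g(t,z):=(|z|^2-|E(t)|^2)^2,\qquad \lambda(t):=1+\|L(t)\|.
$$

The state of the observer is a polynomial $W(t,\cdot)\in\mathcal P$, whose coefficients obey the linear equation

$$
\dot W=-L(t)W-\lambda(t)W+g,\qquad W(0,\cdot)=0.\tag{8}
$$

The estimates are

$$
\hat x_1:=\operatorname*{arg\,min}_{\alpha\in[-\pi,\pi)}W(t,e^{-j\alpha}E),\qquad \hat w=\hat x_3+j\hat x_4:=e^{-j\hat x_1}E.\tag{9}
$$

The function minimized is a trigonometric polynomial in $\alpha$, so the minimum is attained. In case of a tie we take the smallest minimizer.

### C. Main stability result

**Proposition 1.** Consider the system (1), (2) under Assumption 1, with the observer (8), (9).

**P1** The observer state and the estimates are bounded.

**P2** If $\Delta(t_0)\neq0$ for some $t_0$, and in particular if $\Delta\notin\mathcal L_2$, then for all $t\ge t_0$

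$$
\hat x_3=x_3,\qquad \hat x_4=x_4,\qquad \hat x_1=x_1 \pmod{2\pi}.
$$

*Proof.* By the choice of $\lambda$, equation (8) gives $\frac12\frac{d}{dt}\|W\|^2\le-\|W\|^2+\|g\|\,\|W\|$. Hence $\|W\|\le\sup_t\|g\|$, which is finite because $|E|=|w|$ is bounded. Since $|\hat w|=|w|$ and $|\hat x_1|\le\pi$, this proves **P1**.

Let $z$ be any solution of $\dot z=f(t,z)$. By the chain rule, the term $-LW$ in (8) cancels along $z$, leaving $\frac{d}{dt}W(t,z(t))=-\lambda W(t,z(t))+g(t,z(t))$. Therefore

$$
W(t,z(t))=\int_0^te^{-\int_s^t\lambda(\tau)d\tau}\,\big(|z(s)|^2-|w(s)|^2\big)^2\,ds.\tag{10}
$$

Fix $t\ge t_0$. Every point of the plane is the value at time $t$ of a solution $z$, so $W(t,\cdot)\ge0$. Its value is zero exactly when that solution satisfies $|z|=|w|$ on $[0,t]$, which by Lemma 2 means $z=w$. Thus $w(t)$ is the only zero of $W(t,\cdot)$. Since $w=e^{-jx_1}E$ lies on the circle searched in (9), we get $\hat w=w$. As $E\neq0$, also $e^{j\hat x_1}=e^{jx_1}$, which proves **P2**. ∎

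**Remark 3.** In **P2** we have $\hat x_1=x_1$ whenever $-\pi\le x_1<\pi$. This includes the interval $[-\pi/2,\pi/2]$ to which the estimate of [4] is confined. Since $|\rho|=y_2/|w|$, the coefficients $L$ and $\lambda$ in (8) are also bounded whenever the terminal voltage is.

**Remark 4.** The proof needs no parameter estimator, error dynamics, Riccati equation or Gramian, and the angle is obtained without a separate inversion. The observer has 15 states and no tuning gains, compared with 32 states for the direct realization of the observer of [4]. The price is that (9) is a scalar minimization rather than a closed formula. Like [4, Proposition 2], the result concerns exact data, and we make no claim about noise.

## V. The GPEBO+DREM Observer Revisited

The observer of [4] consists of (5)–(7) and

$$
\begin{gathered}
\mathcal Y:=\operatorname{adj}\{\Psi\}\,\mathcal H\big[|E|^2-|\xi|^2\big],\qquad
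\dot{\hat\theta}_k=-\gamma_k\Delta(\Delta\hat\theta_k-\mathcal Y_k),\quad \gamma_k>0,\ k=1,2,\\
\hat w:=\xi+\Phi\hat\theta,\qquad \hat x_1:=\arcsin\operatorname{Im}\big(E\,\overline{\hat w}/|E|^2\big).
\end{gathered}\tag{11}
$$

We clip the argument of the arcsine to $[-1,1]$, so that $\hat x_1$ is always defined. This section is not needed for Proposition 1.

### A. Convergence with a bounded fundamental matrix

The argument below is essentially that of [4], with the boundedness step supplied.

**Proposition 2.** Consider the system (1), (2) under Assumption 1, with the observer (5)–(7), (11), and let $\Delta\notin\mathcal L_2$. All states and estimates of this observer are bounded if and only if $\Phi$ is bounded. In that case $\tilde x_3,\tilde x_4\to0$. If, moreover, $|x_1(t)|\le\pi/2$ for all large $t$, then $\tilde x_1\to0$.

*Proof.* By (6), $|E|^2-|\xi|^2=\psi^\top\Theta(\theta)$, so $\mathcal Y=\Delta\,\Theta(\theta)$. With $\tilde\theta:=\hat\theta-\theta$ it follows that

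$$
\tilde\theta_k(t)=e^{-\gamma_k\int_0^t\Delta^2(s)ds}\,\tilde\theta_k(0)\to0,\qquad \hat w-w=\Phi\tilde\theta.\tag{12}
$$

Boundedness of $\Phi$ is necessary because $\Phi$ is part of the observer state. If it holds, then $\hat w-w\to0$ and $\xi=w-\Phi\theta$ is bounded. Hence so are $\psi$, the states of the stable filters, $\Delta$ and $\mathcal Y$. Finally, by Lemma 1,

$$
\big|E\,\overline{\hat w}/|E|^2-e^{jx_1}\big|=|\hat w-w|/|w|\to0.
$$

The claim on $\tilde x_1$ follows from the uniform continuity of the arcsine on $[-1,1]$. ∎

### B. A counterexample with an unbounded fundamental matrix

We show that Assumption 1 and $\Delta\notin\mathcal L_2$ imply neither boundedness nor convergence for (11). The operating point is chosen for easy arithmetic and is far from normal operation.

Take $a_1=2$, $a_2=12$, $b_1=b_2=c_1=x_q'=1$, $u_2=9$ and $u_1=y_5$. Choose constants $y_1$ and $y_2>0$ with $y_2\sin y_1=48$ and $y_2\cos y_1=-19$. Then $x=\operatorname{col}(0,0,-4,-5)$ is an equilibrium of (1) that satisfies Assumption 1, and

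$$
\rho=7-4j,\qquad A=\begin{bmatrix}-5&4\\-4&5\end{bmatrix}.
$$

The vectors $v_1=\operatorname{col}(1,2)$ and $v_2=\operatorname{col}(2,1)$ are eigenvectors of $A$, with eigenvalues $3$ and $-3$. Hence $\Phi$ is unbounded.

Let $\xi(0)=w$, so that $\xi\equiv w$ and $\theta=0$. For $\vartheta=\eta_1v_1+\eta_2v_2$, identity (6) reads

$$
\psi^\top\Theta(\vartheta)=-28\eta_1e^{3t}-26\eta_2e^{-3t}+8\eta_1\eta_2+5\eta_1^2e^{6t}+5\eta_2^2e^{-6t}.
$$

The five coefficients of the exponentials span the same space of polynomials as the entries of $\Theta(\vartheta)$. Therefore $\psi^\top=[e^{\mu_1t}\ \cdots\ e^{\mu_5t}]\,S$, with $\mu=(3,-3,0,6,-6)$ and $S$ constant and invertible.

Choose all $d_i>6$. Then $e^{-\mu_kt}\,\mathcal H_i[e^{\mu_kt}]\to\mathcal H_i(\mu_k)$, and since $\sum_k\mu_k=0$,

$$
\Delta(t)\to\Delta_\infty:=\det[\mathcal H_i(\mu_k)]\,\det S.
$$

A linear combination of the $\mathcal H_i(s)$ has a numerator of degree at most four. If it vanishes at the five points $\mu_k$, it vanishes identically, and its coefficients are then zero because the poles are distinct. Thus $\Delta_\infty\neq0$ and $\Delta\notin\mathcal L_2$.

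Now take $\hat\theta(0)=v_1$ and $\gamma_1=\gamma_2=\gamma<3/\Delta_\infty^2$. By (12),

$$
|\hat w(t)-w(t)|=\sqrt5\,\exp\Big(3t-\gamma\int_0^t\Delta^2(s)\,ds\Big)\to\infty.
$$

On the same data, the observer (8), (9) is bounded and becomes exact in finite time, by Proposition 1.

## VI. Conclusion and Future Research

Under the hypotheses of [4], the internal voltages of the fourth order model, and its rotor angle modulo $2\pi$, are recovered by one stable linear filter and a scalar minimization. The proof rests on the identity (10). The observer of [4] also converges when its fundamental matrix is bounded and the angle stays in the range of the arcsine, but it can diverge without the first of these conditions.

With noisy data, the accuracy of (9) will depend on how sharp the minimum of $W$ is, and a single nonzero value of $\Delta$ gives no uniform control of this. Finding excitation conditions that do is a natural next step.
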